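\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\yS}{\widetilde y_{S}}
\newcommand{\yb}{\overline y}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\GJ}{\mathrm{GJ}_N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}

\title{A necessary and sufficient design condition for attaining the Godambe--Joshi bound via local linear regression with associated kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
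We determine when a model-assisted estimator of the finite population mean, based on local linear regression with associated kernels, can attain the Godambe--Joshi bound. The estimator keeps the local linear fit wherever it is well conditioned and uses local averages elsewhere. Among designs satisfying a variance bound on intervals, with any sampling fraction, it attains the bound if and only if the sample misses each fixed interval with probability $o(1/n)$. When this condition fails, no estimator attains the bound for all smooth regression functions. The regression function needs only finite $q$-variation for some $q<2$, and the exponent $2$ is sharp. Under the classical assumptions, the usual $o(1)$ remainder improves to $O(n^{-4/5})$. Under simple random sampling we find its exact leading term and prove that this rate is minimax. A counterexample shows that the customary ridge adjustment can fail under the classical assumptions, so that a change of estimator is necessary.
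\end{abstract}

\section{Introduction}

Auxiliary variables known for a whole population are routinely used to improve on the Horvitz--Thompson estimator of a mean (Horvitz and Thompson 1952). A model-assisted estimator predicts the study variable for every unit and adds a design-weighted mean of the sample residuals. Its benchmark is the Godambe--Joshi (GJ) bound, the smallest anticipated variance available to design-unbiased estimators (Godambe and Joshi 1965).

Several nonparametric estimators have been studied from this point of view. Breidt and Opsomer (2000) treated local polynomials, with a positive limiting sampling fraction, conditions on inclusion probabilities up to order four, and a bandwidth satisfying $Nh^2/\log\log N\to\infty$. Related work covers splines (Breidt et al.\ 2005; Goga and Ruiz-Gazen 2014) and additive models (Wang and Wang 2011). More recently, An et al.\ (2026) obtained oracle equivalence and the GJ bound for general cross-fitted learners when the folds are conditionally independent. Sinai et al.\ (2026) proved asymptotic normality without sample splitting under strongly Rayleigh designs. Both frameworks have a positive limiting sampling fraction.

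Associated kernels change shape with the target point and include both classical kernels and the gamma kernel (Chen 2002). Som\'e and Dimzour\'e (2026), cited below as SD, brought them into model-assisted estimation. Their theory culminates in their Theorem~6, which states that $n$ times the anticipated mean squared error is the normalized GJ bound plus $o(1)$. It assumes a twice continuously differentiable regression function and the design conditions of Breidt and Opsomer. It does not identify the designs for which the bound is attainable, and its remainder does not distinguish between kernels.

The aim of this paper is to settle both points. Theorem~\ref{t1} replaces the fourth-order conditions by one condition on empty intervals, which is sufficient for our estimator and necessary for every estimator. It allows vanishing sampling fractions, zero joint inclusion probabilities and regression functions with jumps. For classical kernels it needs only $h\to0$ and $nh\to\infty$. Theorem~\ref{t2} gives the order of the remainder and, under simple random sampling without replacement (SRSWOR), its leading term. Theorem~\ref{t4} shows that this order is optimal. We have to modify the estimator of SD, because their Theorem~6 is false as stated (Proposition~\ref{p1}).

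Some of our tools have a long history. The instability of local linear fits on sparse data was studied by Seifert and Gasser (1996) and Hall and Turlach (1997), and a threshold on the smallest local eigenvalue appears in Audibert and Tsybakov (2007). Our use of $q$-variation follows Young (1936). For independent observations, higher-order properties of related treatment effect estimators were studied by Ichimura and Linton (2005) and Rothe and Firpo (2019). Second-order minimax bounds in another semiparametric model are due to Dalalyan et al.\ (2006).

Section~\ref{s2} defines the estimator and gives its asymptotic properties. Section~\ref{s3} contains the lower bound and the counterexamples. Section~\ref{s4} concludes, and the Appendix holds the technical proofs.

\section{Model-assisted estimation using stabilized local linear regression}\label{s2}

Let $U=\{1,\dots,N\}$ be a population with known auxiliary values $\bx=(x_1,\dots,x_N)$ in $[0,1]$, and suppose that
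\[
y_j=m(x_j)+\epsilon_j,\qquad j\in U .
\]
A sample $s$ of fixed size $n$ is drawn by a design that may depend on $\bx$. Write $\ind_j$ for the membership indicators, $\pi_j$ and $\pi_{ij}$ for the inclusion probabilities, and $\alpha_j=\ind_j/\pi_j-1$. The symbols $\E_p,\Prob_p$ refer to the design alone, and $\E,\Prob$ to the joint law of population and sample. An estimator of $\yb=N^{-1}\sum_Uy_j$ is any function of $\bx$, $s$ and $(y_j)_{j\in s}$.

If $m$ were known, one could use the difference estimator $\yb^\circ=\yb+N^{-1}\sum_U\alpha_j\epsilon_j$. With $\sigma^2(x_j)=\Var(\epsilon_j\mid\bx)$, its normalized risk is the GJ bound
\[
n\,\E\{(\yb^\circ-\yb)^2\mid\bx\}=\GJ:=\frac n{N^2}\sum_{j\in U}\sigma^2(x_j)\frac{1-\pi_j}{\pi_j}.
\]

\subsection{Method}

An associated kernel is a density $K_{x,h}$ whose support contains $x$, whose mean tends to $x$, and whose variance $B(x,h)$ tends to $0$ with $h$. Put
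\[
\rho(x)=B(x,h)^{1/2},\qquad u=u(x,t)=\frac{t-x}{\rho(x)},\qquad z=(1,u)^\top,\qquad e_1=(1,0)^\top .
\]
Let $\mu_N$ and $\hmu$ be the measures with masses $1/N$ and $\ind_j/(N\pi_j)$ at $x_j$, and let $\nu=\hmu-\mu_N$. Define
\[
\widehat S_r(x)=\int K_{x,h}(t)u^r\,\hmu(dt),\qquad \widehat G(x)=\int K_{x,h}(t)zz^\top\,\hmu(dt).
\]
Fix $\eta>0$. A point $x$ is \emph{stable} if $\lambda_{\min}\{\widehat G(x)\}\ge\eta$ and $\widehat S_0(x)+\widehat S_4(x)\le1/\eta$. Let $\chi$ be the indicator of the stable points, and put
\[
\widehat L(x,t)=K_{x,h}(t)\,e_1^\top\widehat G(x)^{-1}z\quad\text{if }\chi(x)=1,\qquad \widehat L(x,t)=0\quad\text{otherwise}.
\]

At the other points we average over a block of neighbours. For $l\ge0$ and $1\le i\le2^l$, the \emph{block} $H_{l,i}$ of level $l$ consists of the units whose rank in $\bx$ lies in $((i-1)2^{-l}N,\,i2^{-l}N]$. It is \emph{deficient} if it has fewer than $(l+1)^2$ sampled units. Let $H_j$ be the block of highest level that contains $j$ and is not deficient, and let $l_j$ be its level.

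\begin{definition}
The stabilized model-assisted estimator is
\[
\yS=\frac1N\sum_{j\in U}\widehat m_j+\frac1N\sum_{j\in s}\frac{y_j-\widehat m_j}{\pi_j},\qquad
\widehat m_j=\begin{cases}
N^{-1}\sum_{k\in s}\widehat L(x_j,x_k)y_k/\pi_k,&\chi(x_j)=1,\\
y_j,&\chi(x_j)=0,\ j\in s,\\
|s\cap H_j|^{-1}\sum_{k\in s\cap H_j}y_k,&\chi(x_j)=0,\ j\notin s.
\end{cases}
\]
\end{definition}

The first case is the ordinary design-weighted local linear fit, which reproduces affine functions. The estimator is linear in the observations, with weights that do not depend on the study variable.

\subsection{Assumptions}

Limits are taken as $N\to\infty$, with $n\to\infty$ and $h\to0$. The constants $C_0$ and $\lambda>0$ below do not depend on $N$, $h$ or $\bx$.

\begin{itemize}
\item[(C1)] The $x_j$ are independent with law $\mu$, whose density $f$ on $[0,1]$ is bounded and bounded away from zero. Given $\bx$, the errors are independent, centred and independent of $s$. The function $\sigma^2$ is bounded.
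\item[(C2)] The function $\rho$ is positive and $C^1$ on $[0,1]$ with $|\rho'|\le1$, and $K_{x,h}(t)$ is locally Lipschitz in $(x,t)\in(0,1]^2$. On that square, $\rho(x)\le C_0(1+|u|)\rho(t)$, $\int_0^1K_{x,h}\ge1/C_0$, and
\[
K_{x,h}(t)+\min\{x,\rho(x)\}|\partial_xK_{x,h}(t)|+\min\{t,\rho(x)\}|\partial_tK_{x,h}(t)|\le\frac{C_0}{\rho(x)}e^{-|u|/C_0}\quad\text{a.e.}
\]
\item[(C3)] $\overline\rho:=\sup\rho\to0$ and $d_h:=\int_0^1dx/\rho(x)=o(n)$. The constant $\eta$ is at most the number $\eta_0$ of Lemma~\ref{l1}, which depends only on $C_0$ and the bounds on $f$.
\item[(D1)] $\min_j\pi_j\ge\lambda n/N$, and $\E_p(\sum_{x_j\in J}\alpha_j)^2\le C_0(N/n)N_J$ for every interval $J$, where $N_J=|\{j:x_j\in J\}|$.
\item[(D2)] For every fixed interval $J\subset[0,1]$ of positive length, $n\,\Prob(x_j\notin J\text{ for all }j\in s)\to0$.
\item[(D3)] For all real $a_1,\dots,a_N$,
\[
\E_p\Big(\sum a_j\alpha_j\Big)^2\le C_0\frac Nn\sum a_j^2,\qquad
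\E_p\Big(\sum a_j\alpha_j\Big)^4\le C_0\Big\{\Big(\frac Nn\sum a_j^2\Big)^2+\frac{N^3}{n^3}\sum a_j^4\Big\}.
\]
\end{itemize}

\begin{remark}
The Gaussian, Epanechnikov and gamma kernels satisfy (C2) by Lemma~\ref{l6}. The condition $d_h=o(n)$ reads $nh\to\infty$ for the first two and $nh^{1/2}\to\infty$ for the third. This is the condition (A5) that SD use for pointwise estimation of $m$.
\end{remark}

\begin{remark}\label{r2}
The design conditions (B5)--(B7) of SD include $n/N\to\pi\in(0,1)$, a positive lower bound on the $\pi_j$, and, uniformly over distinct indices,
\begin{equation}\label{classical}
\E_p(\alpha_i\alpha_j)=O(n^{-1}),\qquad \E_p(\alpha_i^2\alpha_j\alpha_k)=O(n^{-1}),\qquad\E_p(\alpha_i\alpha_j\alpha_k\alpha_l)=O(n^{-2}).
\end{equation}
When they hold uniformly in $\bx$, they imply (D1)--(D3), as does SRSWOR with any sampling fraction (Lemma~\ref{l6}).

Conditions (D1) and (D2) are much weaker. They hold for every negatively associated design with $\pi_j\ge\lambda n/N$, since then $\pi_{ij}\le\pi_i\pi_j$ and $J$ is missed with probability at most $e^{-\lambda nN_J/N}$. They also hold for equal-probability systematic sampling from the list sorted by $\bx$, where the sample count in $J$ is a random rounding of $nN_J/N$. Second-order conditions do not imply (D2). To see this, take $n=N/2$ and replace SRSWOR by the lower or the upper half of the population with probability $1/N$ each.
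\end{remark}

\subsection{Asymptotic properties}

The $q$-variation of $m$ is $V_q(m)=\sup\{\sum_i|m(t_i)-m(t_{i-1})|^q\}^{1/q}$, the supremum being over partitions of $[0,1]$. It is finite for some $q<2$ if $m$ has bounded variation or is H\"older with exponent above $1/2$. From now on, $C$ and $c$ are positive constants that do not depend on $N$.

\begin{theorem}\label{t1}
Under \textnormal{(C1)--(C3)} and \textnormal{(D1)}, the following are equivalent.
\begin{itemize}
\item[(i)] The design satisfies \textnormal{(D2)}.
\item[(ii)] For all $q\in[1,2)$ and $V<\infty$, $\ \sup_{V_q(m)\le V}n\,\E(\yS-\yb^\circ)^2\to0$.
\item[(iii)] For every $m$ with $V_q(m)<\infty$ for some $q<2$, the estimator $\yS$ attains the GJ bound:
\[
\E\,\big|\,n\,\E\{(\yS-\yb)^2\mid\bx\}-\GJ\big|\to0 .
\]
\item[(iv)] There are estimators $T_N$ and a constant $M$ such that $\limsup n\,\E(T_N-\yb)^2\le M$ for every $m\in C^\infty[0,1]$.
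\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Let $F=\{j\notin s:\chi(x_j)=0\}$ and $W(t)=\int\widehat L(x,t)\nu(dx)$. Separating signal from noise gives
\begin{equation}\label{dec}
\yb^\circ-\yS=\frac1N\sum_{j\in U}\alpha_j\{\widehat m_j-m(x_j)\}=\cB_1+\cB_2+\frac1N\sum_{k\in s}w_k\epsilon_k,
\end{equation}
where
\begin{gather*}
\cB_1=\int Wm\,d\hmu-\int\chi m\,d\nu,\qquad
\cB_2=\frac1N\sum_{j\in F}\sum_{k\in s\cap H_j}\frac{m(x_j)-m(x_k)}{|s\cap H_j|},\\
w_k=\frac{W(x_k)}{\pi_k}+\alpha_k\{1-\chi(x_k)\}-w_k',\qquad w_k'=\sum_{j\in F}\frac{\ind\{k\in H_j\}}{|s\cap H_j|}.
\end{gather*}
These quantities depend only on $(\bx,s)$. Since $\pi_k\ge\lambda n/N$,
\begin{equation}\label{noise}
\frac n{N^2}\sum_{k\in s}w_k^2\le C\Big[\int W^2d\hmu+\hmu\{\chi=0\}+\frac n{N^2}\sum_{k\in s}w_k'^2\Big].
\end{equation}
Let $\kappa=1/q-1/2>0$, let $l_0$ be the largest $l$ with $\lambda n2^{-l}\ge4(l+1)^2$, and put
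\[
\theta_l=n2^{-l}\max_i\Prob(H_{l,i}\text{ is deficient}).
\]
Lemmas~\ref{l1}--\ref{l4} give
\begin{equation}\label{master}
n\,\E(\yS-\yb^\circ)^2\le C\Big\{\frac{d_h}n+\overline\rho^{\,2\kappa}+\frac{\log^4n}{n^{2\kappa}}+\sum_{l=1}^{l_0}\frac{\theta_l}{l^2}\Big\},\qquad\max_{l\le l_0}\theta_l\le C .
\end{equation}
Fix $l$ and $i$. Outside an event of exponentially small probability, $H_{l,i}$ contains all units in some fixed interval. Cut that interval into $(l+1)^2$ pieces. If the block is deficient, the sample misses one of them. Thus (D2) gives $\theta_l\to0$, and (ii) follows by dominated convergence.

(ii)$\Rightarrow$(iii)$\Rightarrow$(iv). Use the Cauchy--Schwarz inequality and $\GJ\le\sup\sigma^2/\lambda$.

(iv)$\Rightarrow$(i). Let $\phi\ge0$ be smooth, nonzero and supported in $J$. Compare $m=0$ and $m=A\phi$, with the same auxiliary values, errors and sample. When the sample misses $J$, the data coincide and the two population means differ by $A\int\phi\,d\mu_N$. Moreover, $\int\phi\,d\mu_N\ge\frac12\int\phi\,d\mu$ outside an event of exponentially small probability. Adding the two risks yields
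\[
2M\ge\frac{A^2}8\Big(\int\phi\,d\mu\Big)^2\limsup n\,\Prob(x_j\notin J\text{ for all }j\in s).
\]
Now let $A\to\infty$.
\end{proof}

By (ii), $n\{\E_p(\yS-\yb)^2-\Var_p(\yb^\circ)\}\to0$ in mean, which is the counterpart of Theorem~3 of SD.

We next quantify the remainder. Let $S_r$ and $G$ be defined like $\widehat S_r$ and $\widehat G$ with $\mu$ in place of $\hmu$, and let $L(x,t)=K_{x,h}(t)e_1^\top G(x)^{-1}z$. The asymptotic bias and variance of the local linear fit are
\[
b_h(x)=\int L(x,t)m(t)\mu(dt)-m(x),\qquad v_h(x)=\frac1n\int L(x,t)^2\sigma^2(t)\mu(dt).
\]
Let $\mathcal M(V)$ be the class of $C^2$ functions with $|m|,|m'|,|m''|\le V$, let $X$ have law $\mu$, and put
\[
r_N=\int_0^1B(x,h)^2dx+\frac{d_h}n .
\]

\begin{theorem}\label{t2}
Assume \textnormal{(C1)--(C3)}, \textnormal{(D1)}, \textnormal{(D3)} and $n\inf\rho\ge1$.
\begin{itemize}
\item[(a)] Uniformly over $m\in\mathcal M(V)$, $\ \E\,|\,n\,\E\{(\yS-\yb)^2\mid\bx\}-\GJ|\le Cr_N$.
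\item[(b)] If the design is \textnormal{SRSWOR}, $n\inf\rho\to\infty$, $m\in C^2[0,1]$ and $\sigma^2$ is continuous, then
\[
n\,\E(\yS-\yb)^2=\Big(1-\frac nN\Big)\big\{\E\sigma^2(X)+\Var b_h(X)+\E v_h(X)\big\}+o(r_N).
\]
\end{itemize}
\end{theorem}

The proof is in the Appendix.

\begin{example}\label{ex}
Let $f$, $m''$ and $\sigma^2$ be continuous. For each of the three kernels and each $x\in(0,1)$, the density of $u$ converges to a symmetric density of variance one, which is normal for the gamma kernel. By (C2) and dominated convergence, $G(x)$ tends to $f(x)$ times the identity, $b_h(x)/B(x,h)\to m''(x)/2$, and $nf(x)v_h(x)/\|K_{x,h}\|_2^2\to\sigma^2(x)$. Also $|b_h|\le C\rho^2$ and $nv_h\le C/\rho$. Hence, up to $o(r_N)$, the term $\Var b_h(X)+\E v_h(X)$ equals
\begin{align*}
&\frac{h^4}4\Var\{m''(X)\}+\frac1{2\sqrt\pi\,nh}\int_0^1\sigma^2(x)\,dx&&\text{(Gaussian)},\\
&\frac{h^4}{100}\Var\{m''(X)\}+\frac3{5nh}\int_0^1\sigma^2(x)\,dx&&\text{(Epanechnikov)},\\
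&\frac{h^2}4\Var\{Xm''(X)\}+\frac1{2\sqrt\pi\,nh^{1/2}}\int_0^1\frac{\sigma^2(x)}{\sqrt x}\,dx&&\text{(gamma)}.
\end{align*}
We get $r_N\asymp n^{-4/5}$ with $h\asymp n^{-1/5}$ in the first two cases and $h\asymp n^{-2/5}$ in the third. Suppose that $\sigma^2$ and both variances are positive. With optimal bandwidths, the gamma kernel then has a smaller second-order term than the Gaussian kernel exactly when
\[
\Var\{Xm''(X)\}\Big\{\int_0^1x^{-1/2}\sigma^2(x)\,dx\Big\}^4<\Var\{m''(X)\}\Big\{\int_0^1\sigma^2(x)\,dx\Big\}^4 .
\]
\end{example}

Confidence intervals under the joint law require neither (D2), nor joint inclusion probabilities, nor a central limit theorem for the design. The following result is also proved in the Appendix.

\begin{theorem}\label{t3}
Assume \textnormal{(C1)--(C3)}, \textnormal{(D1)}, $\limsup n/N<1$ and $V_q(m)<\infty$ for some $q<2$. Let $\sigma^2$ be continuous and positive, and let $\E(\epsilon_j^4\mid\bx)\le C$. Then, under $\Prob$,
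\[
\frac{\yS-\yb}{\widehat V^{1/2}}\xrightarrow{\mathcal L}N(0,1),\qquad\widehat V=\frac1{N^2}\sum_{j\in s}\frac{1-\pi_j}{\pi_j^2}(y_j-\widehat m_j)^2 .
\]
\end{theorem}

\section{Sharpness and counterexamples}\label{s3}

\subsection{The rate of the remainder}

\begin{theorem}\label{t4}
Assume \textnormal{(C1)} with standard normal errors, \textnormal{SRSWOR} and $\limsup n/N<1$, so that $\GJ=1-n/N$. For every $V>0$ there is $c>0$ such that, for large $N$,
\[
\inf_{T}\sup_{m\in\mathcal M(V)}n\,\E(T-\yb)^2\ge\GJ+c\,n^{-4/5}.
\]
\end{theorem}

\begin{proof}
Let $k=\lceil n^{1/5}\rceil$ and $\phi_i(x)=\phi(kx-i+1)$ for $1\le i\le k$, where $\phi$ is smooth, nonzero and supported in $(0,1)$. Put $m_\beta=\beta_0+\sum_i\beta_i\phi_i$. Give the coordinates independent squared-cosine priors, on $[-c,c]$ for $\beta_0$ and on $[-ck^{-2},ck^{-2}]$ for the others. For small $c$ we have $m_\beta\in\mathcal M(V)$. The prior Fisher informations are $C_1$ and $C_1k^4$ for some constant $C_1$.

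Condition on $(\bx,s)$ and put $Z=NT-\sum_sy_j-\sum_{j\notin s}m_\beta(x_j)$. The Bayes risk satisfies $N^2\E(T-\yb)^2=N-n+\E Z^2$, and we may assume it is finite. Let $\Sigma$ be the derivative, with respect to $\beta$ in a direction $a$, of the log joint density of $\beta$ and the observations. Integration by parts, as in the van Trees inequality (Gill and Levit 1995), gives
\[
\E(Z\Sigma)=\sum_{j\notin s}m_a(x_j),\qquad\E\Sigma^2=\sum_{j\in s}m_a(x_j)^2+C_1a_0^2+C_1k^4\sum_{i\ge1}a_i^2 .
\]
Put $A_i=-\sum_U\alpha_j\phi_i(x_j)$ and $J_i=\sum_s\phi_i(x_j)^2+C_1k^4$, and choose $a_0=(N-n)/n$ and $a_i=A_i/J_i$. The $\phi_i$ have disjoint supports, so
\[
\E Z^2\ge2\E(Z\Sigma)-\E\Sigma^2=\frac{(N-n)^2}n-C_1a_0^2+\sum_{i=1}^k\frac{A_i^2}{J_i}.
\]
Now average over $(\bx,s)$. We have $\E J_i\le Cn/k$ and $\E A_i^2=N^2(1-n/N)\Var\{\phi_i(X)\}/n\ge cN^2/(nk)$. By \eqref{four} below, $\E A_i^4\le CN^4/(nk)^2$. The Cauchy--Schwarz and H\"older inequalities give
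\[
\E\frac{A_i^2}{J_i}\ge\frac{(\E|A_i|)^2}{\E J_i}\ge\frac{(\E A_i^2)^3}{\E A_i^4\;\E J_i}\ge c\,\frac{N^2}{n^2}.
\]
The normalized Bayes risk is therefore at least $1-n/N+(ck-C_1)/n$.
\end{proof}

\subsection{The ridge adjustment}

The estimator $\widetilde y_{MA}$ of SD uses the local linear fit at every $x_j$. It adds $\delta/N^2$, with $\delta>0$ fixed, to the diagonal of the matrix $\sum_{k\in s}\pi_k^{-1}K_{x_j,h}(x_k)(1,x_k-x_j)^\top(1,x_k-x_j)$. This adjustment comes from Breidt and Opsomer (2000).

\begin{proposition}\label{p1}
Let $f$ be uniform, $m=0$, the errors be random signs, and $n=N/2$. Use the Epanechnikov kernel with $h=N^{-1/5}$. There is a design satisfying \textnormal{(B5)--(B7)} of SD for which $\GJ=1/2$, while $n\,\E\{(\widetilde y_{MA}-\yb)^2\mid\bx\}\ge cN^{1/5}$ with probability bounded away from zero.
\end{proposition}

\begin{proof}
Label the units in increasing order of $x_j$. Let $s^*$ consist of units $1$, $2$ and the last $n-2$ units. Select $s^*$ and its complement with probability $N^{-2}$ each, and use SRSWOR otherwise. Then $\pi_j=1/2$, and the expectation of any bounded function of the sample is within $O(N^{-2})$ of its value under SRSWOR. Hence (B5)--(B7) are inherited from SRSWOR.

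With probability bounded away from zero, $x_1\le1/N$, $2/N\le x_2\le3/N$, the other units of $s^*$ lie above $1/3$, and at least $Nh/5$ units lie in $[h/4,h/2]$. Suppose that this happens and that $s=s^*$. The coefficient $\ell_j$ of $y_2$ in the fit at $x_j$ is zero if $x_j>2h$. Otherwise, with $k_i=2K_{x_j,h}(x_i)$ and $\varepsilon=\delta/N^2$,
\[
\ell_j=\frac{k_2\{k_1(x_j-x_1)(x_2-x_1)+\varepsilon\}}{k_1k_2(x_2-x_1)^2+\varepsilon\sum_{i=1}^2k_i\{1+(x_i-x_j)^2\}+\varepsilon^2}.
\]
Thus all $\ell_j$ are nonnegative, and $\ell_1,\ell_2\le1$. If $x_j\in[h/4,h/2]$, then $k_1\asymp k_2\asymp1/h$ and $\ell_j\ge cNh$. The coefficient of $\epsilon_2$ in $N(\widetilde y_{MA}-\yb)$ is therefore $1-\ell_1-\ell_2+\sum_{j\notin s^*}\ell_j\ge c(Nh)^2$. The sample $s^*$ alone contributes at least $cnN^{-4}(Nh)^4\asymp N^{1/5}$ to the normalized risk.
\end{proof}

The step of SD that fails is their Lemma~2(iii), which asserts that the fits are bounded uniformly over samples. Theorem~\ref{t2}(a) applies to this same example and gives a remainder $O(n^{-4/5})$ for $\yS$.

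\subsection{The smoothness threshold}

\begin{proposition}
Let $f$ be uniform and $n=\lfloor N/4\rfloor$. There is a design satisfying \textnormal{(D1)} and \textnormal{(D2)} with the following property. For all estimators $T_N$ and all $M$, some $\frac12$-H\"older function $m$ has $\limsup n\,\E(T_N-\yb)^2>M$. In particular, Theorem~\ref{t1} does not extend to $q=2$ for any estimator.
\end{proposition}

\begin{proof}
Take $t=2^{-k_N}\asymp N^{-1/8}$. Let $U_0$ contain the units for which $x_j/t$ has fractional part below $1/2$, and let $U_1=U\setminus U_0$. Let $\Omega$ be the event that $|\mu_N(J)-\mu(J)|\le t^2$ for all intervals $J$. By the Dvoretzky--Kiefer--Wolfowitz inequality, $\Prob(\Omega^c)\le2e^{-c\sqrt N}$. On $\Omega$, each $U_i$ has $N_J/2+O(Nt)$ units in $J$, uniformly in $J$.

On $\Omega$, use SRSWOR from $U_i$ with probability $|U_i|/(Nnt)$, for $i=0,1$. In all other cases use SRSWOR from $U$. Then $\pi_j=n/N$. Given the set sampled from, $\sum_{x_j\in J}\alpha_j$ has variance at most $CN_J$. Its conditional mean is zero for $U$ and $O\{\min(N_J,Nt)\}$ for $U_i$. Its second moment is thus at most $CN_J+CN_JNt/(nt)$, which proves (D1). A fixed interval contains a positive proportion of each of the three sets, which proves (D2).

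Let $\phi\ge0$ be Lipschitz, nonzero, $1$-periodic and zero on $[0,1/2]$. For $\tau_k\in\{0,1\}$, the function $m_\tau(x)=A\sum_k\tau_k2^{-k/2}\phi(2^kx)$ is $\frac12$-H\"older. On $\Omega\cap\{s\subset U_0\}$, changing $\tau_{k_N}$ leaves the data unchanged and moves $\yb$ by at least $cAt^{1/2}$. This event has probability at least $c/(nt)$, so one of the two normalized risks is at least $cA^2$. If the $\tau_k$ are independent fair coins, the normalized risk at $m_\tau$ is therefore at least $cA^2$ with probability at least $1/2$, for every large $N$. By Fatou's lemma, this happens infinitely often for some $\tau$. Take $A$ large.
\end{proof}

\section{Conclusion}\label{s4}

Under (D1), the GJ bound is attainable for all smooth regression functions precisely when every fixed interval is missed with probability $o(1/n)$. A stabilized local linear estimator then attains it for all functions of finite $q$-variation with $q<2$. For smooth regression functions and the classical designs, the remainder is $O(n^{-4/5})$. Under SRSWOR this rate is optimal, and its constant gives an explicit comparison between kernels.

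Our results average over the population, so statements for a fixed population hold in mean rather than almost surely. We have also assumed a deterministic bandwidth and a single auxiliary variable with compact support. Cross-validated bandwidths, unbounded supports and several auxiliary variables are left for future work.

\section{Appendix}

We write $\|\cdot\|_r$ for the norm of $L^r(\Prob)$ and put $\mu^+=\hmu+\mu_N$.

\paragraph{Cells.}
Cut $(0,1]$ into $\lfloor d_h\rfloor$ cells $I_a=(t_{a-1},t_a]$ on which $\int dx/\rho$ takes the same value, a number in $[1,2]$. Let $\rho_a$ be the length of $I_a$. Since $|(\log\rho)'|\le1/\rho$, we have $\rho\asymp\rho_a$ on $I_a$. Put $\omega_{ab}=1+\operatorname{dist}(I_a,I_b)/\rho_a$. For $x\in I_a$ and $t\in I_b$,
\begin{equation}\label{geom}
1+|u|\asymp\omega_{ab},\qquad\frac{\rho_a}{\rho_b}+\frac{\rho_b}{\rho_a}\le C\omega_{ab},\qquad1+|a-b|\le C\omega_{ab}^2 .
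\end{equation}
Indeed, $|\rho'|\le1$ gives $\rho_b\le C\omega_{ab}\rho_a$, and hence the first relation. Then (C2) gives $\rho_a\le C\omega_{ab}\rho_b$. Every cell between $I_a$ and $I_b$ therefore has length at least $c\rho_a/\omega_{ab}$, which gives the last relation. In particular, the matrix $(\omega_{ab}^{-3})$ has bounded row and column sums.

On $I_a$, write $\cD g(x)=(x-t_{a-1})g'(x)$. Note that $x-t_{a-1}\le C\min\{x,\rho(x)\}$ and $t-t_{b-1}\le C\omega_{ab}\min\{t,\rho(x)\}$. By (C2), the functions $k_r(x,t)=K_{x,h}(t)u^r$, $0\le r\le4$, thus satisfy
\begin{equation}\label{env}
|k_r|+|\cD_xk_r|+|\cD_tk_r|\le C\rho_a^{-1}e^{-c\omega_{ab}}\quad\text{on }I_a\times I_b .
\end{equation}

\paragraph{Discrepancies.}
Let $\zeta$ be a linear combination of $\mu$, $\mu_N$ and $\hmu$. If $g$ is locally Lipschitz on $I_a$, with $g$ and $\cD g$ bounded, then Fubini's theorem gives
\begin{equation}\label{parts}
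\int_{I_a}g\,d\zeta=g(t_a)\zeta(I_a)-\int_{I_a}\cD g(x)\,\zeta((t_{a-1},x])\,\frac{dx}{x-t_{a-1}} .
\end{equation}
Accordingly, define
\[
[\zeta]_a=|\zeta(I_a)|+\int_{I_a}\frac{|\zeta((t_{a-1},x])|}{x-t_{a-1}}\,dx,\qquad
\delta_a=\frac{[\nu]_a+[\mu_N-\mu]_a}{\rho_a},\qquad\Delta_a=\sum_b\omega_{ab}^{-4}\delta_b .
\]
By (C1) and (D1), $\|\nu(J)\|_2+\|(\mu_N-\mu)(J)\|_2\le C(|J|/n)^{1/2}$ for every interval $J$. Minkowski's inequality gives $\|\delta_b\|_2\le C(n\rho_b)^{-1/2}$. Also $\mu^+(I_b)\le C\rho_b(1+\delta_b)$. With \eqref{geom}, we obtain
\begin{equation}\label{disc}
\|\Delta_a\|_2\le\frac C{(n\rho_a)^{1/2}},\qquad\E\sum_a\rho_a\Delta_a^2\le\frac{Cd_h}n,\qquad\mu^+(I_b)\le C\rho_a\omega_{ab}^5(1+\Delta_a).
\end{equation}
Lemmas~\ref{l1}--\ref{l4} assume (C1)--(C3) and (D1).

\begin{lemma}\label{l1}
There are $\eta_0,\varepsilon_0>0$ with the following properties. Call $I_a$ regular if $\Delta_a\le\varepsilon_0$. On a regular cell every point is stable, and $\widehat G^{-1}$ and $\cD(\widehat G^{-1})$ are bounded by a constant. The same bounds hold for $G$ on every cell. Moreover, $\mu^+\{\chi=0\}\le C\sum_a\rho_a\Delta_a^r$ for $r=2,4$.
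\end{lemma}

\begin{proof}
Uniformly over unit vectors $e$, the integral of $e^{-|u|/C_0}$ over $\{u:|e^\top z|\le\varepsilon\}$ tends to $0$ with $\varepsilon$. For a small fixed $\varepsilon$, (C2) therefore gives $e^\top G(x)e\ge\varepsilon^2\inf f/(2C_0)$. Since $S_0+S_4\le C$, we can choose $\eta_0$ such that $\lambda_{\min}(G)\ge2\eta_0$ and $S_0+S_4\le1/(2\eta_0)$. For $x\in I_a$, relations \eqref{geom}--\eqref{parts} give
\[
|\widehat S_r(x)-S_r(x)|\le C\sum_b\rho_a^{-1}e^{-c\omega_{ab}}\rho_b\delta_b\le C\Delta_a .
\]
This proves stability for small $\varepsilon_0$. By \eqref{env} and \eqref{disc}, $|\cD\widehat G|\le C(1+\Delta_a)$ and $|\cD G|\le C$, and the bounds on the inverses follow. Finally, unstable points lie in irregular cells, where $\mu^+(I_a)\le C\rho_a\Delta_a\le C\rho_a\Delta_a^r$.
\end{proof}

\begin{lemma}\label{l2}
Let $W_a(t)=\int_{I_a}\widehat L(x,t)\nu(dx)$. Then $|W_a|\le C\Delta_ae^{-c\omega_{ab}}$ on $I_b$, and
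\[
\sum_b\omega_{ab}^3\int_{I_b}|W_a|\,d\hmu\le C\rho_a\Delta_a,\qquad\int W^2d\hmu\le C\sum_a\rho_a\Delta_a^2 .
\]
\end{lemma}

\begin{proof}
If $I_a$ is regular, $\widehat L$ and $\cD_x\widehat L$ obey the bound in \eqref{env}. The first claim then follows from \eqref{parts}, and the second from the first and \eqref{disc}.

If $I_a$ is irregular, then $|\nu|(I_a)\le C\rho_a\Delta_a$. By the definition of stability, every $x\in I_a$ satisfies
\begin{equation}\label{stab}
|\widehat L(x,t)|\le C\rho_a^{-1}e^{-c\omega_{ab}}\quad(t\in I_b),\qquad\int|\widehat L(x,t)|(1+|u|)^3\,\hmu(dt)\le8\eta^{-2}.
\end{equation}
Integrating against $|\nu|$ gives the first two claims in this case.

Finally, $W^2\le C\sum_a\omega_{ab}^3W_a^2$ on $I_b$ by the Cauchy--Schwarz inequality. The first two claims now give the third.
\end{proof}

\begin{lemma}\label{l3}
If $V_q(m)\le V$ with $1\le q<2$, then $\sqrt n\,\|\cB_1\|_2\le CV\overline\rho^{\,\kappa}$.
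\end{lemma}

\begin{proof}
Let $V_a$ be the $q$-variation of $m$ on the closure of $I_a$, and let $\overline V_a=\sum_b\omega_{ab}^{-3}V_b$. The bounded row and column sums give $\sum_a\overline V_a^{\,q}\le C\sum_aV_a^q\le CV^q$. Summing oscillations over the cells from $I_a$ to $I_b$ gives
\begin{equation}\label{osc}
|m(t)-m(x)|\le\omega_{ab}^3\overline V_a\qquad(x\in I_a,\ t\in I_b).
\end{equation}
The fit reproduces constants, so with $g_a=m-m(t_a)$,
\begin{equation}\label{B1}
\cB_1=\sum_a\Big(\int W_ag_a\,d\hmu-\int_{I_a}\chi g_a\,d\nu\Big).
\end{equation}
The first integral is $O(\rho_a\Delta_a\overline V_a)$ by Lemma~\ref{l2}. The second is $O(\rho_a\Delta_aV_a)$ on an irregular cell, and equals $\int_{I_a}g_a\,d\nu$ on a regular cell.

To bound the latter, cut $I_a$ into $2^i$ equal pieces. Let $m_i$ equal, on each piece, the value of $m$ at its right endpoint. Then $m_{i+1}-m_i$ is a combination of the indicators of $2^i$ intervals of length $2^{-i-1}\rho_a$. By H\"older's inequality, the absolute values of its coefficients add up to at most $2^{i(1-1/q)}V_a$. Hence
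\[
\Big\|\int_{I_a}(m_{i+1}-m_i)\,d\nu\Big\|_2\le C2^{-i\kappa}V_a(\rho_a/n)^{1/2}.
\]
Since $m$ has countably many discontinuities, $m_i(x_j)\to m(x_j)$ almost surely. Summing over $i$ gives $\|\int_{I_a}g_a\,d\nu\|_2\le CV_a(\rho_a/n)^{1/2}$. Finally, by \eqref{disc}, H\"older's inequality and $\sum_a\rho_a=1$,
\[
\sqrt n\,\|\cB_1\|_2\le C\sum_a\overline V_a\rho_a^{1/2}\le C\overline\rho^{\,\kappa}\sum_a\overline V_a\rho_a^{1-1/q}\le CV\overline\rho^{\,\kappa}.\qedhere
\]
\end{proof}

\begin{lemma}\label{l4}
Let $R_j=n2^{-l_j}(l_j+1)^{-2}$ and $R=N^{-1}\sum_{j\in F}R_j$.
\begin{itemize}
\item[(i)] For $l\le l_0$, $\Prob_p(H_{l,i}\text{ is deficient})$ is at most $C2^l/n$. It is at most $C(2^l/n)^2$ under \textnormal{(D3)}, and at most $\exp(-cn2^{-l})$ under \textnormal{SRSWOR}.
\item[(ii)] $nN^{-2}\sum_sw_k'^2\le4R$ and $\E R\le Cd_h/n+2\sum_{l=1}^{l_0}\theta_l/l^2$.
\item[(iii)] $\sqrt n\,\|\cB_2\|_2\le CV_q(m)\{\sum_{l=1}^{l_0}2^{-l\kappa}\theta_l^{1/2}+n^{-\kappa}\log^2n\}$. The square of the last sum is at most $C\sum_{l=1}^{l_0}\theta_l/l^2$.
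\end{itemize}
\end{lemma}

\begin{proof}
A block $H$ of level $l$ has size within $1$ of $N2^{-l}$. Thus $N2^{-l}/2\le|H|\le2N2^{-l}$ if $l\le l_0$ or if $H$ is not deficient. By the maximality of $l_0$, $n2^{-l_0}\le C(l_0+1)^2\le C\log^2n$.

(i) If $H$ is deficient, then $\sum_H\ind_j/\pi_j\le(l+1)^2N/(\lambda n)\le|H|/2$, so $|\sum_H\alpha_j|\ge|H|/2$. Apply Markov's inequality with (D1) or (D3), or Chernoff's bound for the hypergeometric law.

(ii) Two blocks are nested or disjoint, so
\[
\sum_{k\in s}w_k'^2=\sum_{i,j\in F}\frac{|s\cap H_i\cap H_j|}{|s\cap H_i|\,|s\cap H_j|}\le2\sum_{i\in F}\frac{|H_i|}{|s\cap H_i|}\le\frac{4N^2}nR .
\]
If $l_j\ge l_0$, then $R_j\le C$. Such units contribute at most $C\,\E\mu_N\{\chi=0\}\le Cd_h/n$ to $\E R$. If $l_j=l-1<l_0$, then $R_j=2n2^{-l}/l^2$ and the block of level $l$ containing $j$ is deficient. Such units contribute at most $2\theta_l/l^2$.

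(iii) Let $\operatorname{osc}(H)$ be the oscillation of $m(x_j)$ over $j\in H$, and let $H^+$ be the parent block of $H$. The same two cases give
\[
|\cB_2|\le\sum_{l=1}^{l_0}\sum_i2^{1-l}\operatorname{osc}(H_{l,i}^+)\,\ind\{H_{l,i}\text{ is deficient}\}+\sum_i2^{1-l_0}\operatorname{osc}(H_{l_0,i}).
\]
At level $l$, the $q$th powers of the oscillations add up to at most $2V_q(m)^q$. Let $P_l$ be the proportion of deficient blocks at that level. By H\"older's inequality, the inner sum is at most $CV_q(m)2^{-l/q}P_l^{1-1/q}$, and the last sum is at most $CV_q(m)2^{-l_0/q}$. For the $L^2$ norm of the inner sum we use two estimates.

First, condition on $\bx$, so that the oscillations are fixed and add up to at most $C2^{l(1-1/q)}V_q(m)$. Minkowski's inequality bounds the conditional second moment of the inner sum by
\[
CV_q(m)^22^{-2l/q}\max_i\Prob_p(H_{l,i}\text{ is deficient}).
\]
Second, to average over $\bx$, we use the version of $\theta_l$ with the maximum inside the expectation:
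\begin{equation}\label{theta}
\theta_l=n2^{-l}\,\E\max_i\Prob_p(H_{l,i}\text{ is deficient}).
\end{equation}
We adopt \eqref{theta} in this lemma and in \eqref{master}. It lies between the quantity introduced in the proof of Theorem~\ref{t1} and $2^l$ times that quantity. Hence (ii) remains valid, and $\theta_l\to0$ for fixed $l$ under (D2). It is bounded for $l\le l_0$ by (i). The inner sum now has $L^2$ norm at most $CV_q(m)2^{-l\kappa}(\theta_l/n)^{1/2}$. Summing over $l$ proves the first claim of (iii). The second is the Cauchy--Schwarz inequality.
\end{proof}

Now assume also (D3) and $n\inf\rho\ge1$. If $g$ is determined by $\bx$ and $|g|\le\overline g$ with $\overline g$ nonrandom, then (D3) and (C1) give
\begin{equation}\label{four}
\E\Big(\int g\,d\nu\Big)^4\le\frac C{n^2}\Big(\int\overline g^{\,2}d\mu\Big)^2+\frac C{n^3}\int\overline g^{\,4}d\mu .
\end{equation}
For nonrandom $g$, the same bound holds with $\mu_N-\mu$ in place of $\nu$. Applying it to intervals gives
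\begin{equation}\label{disc4}
\|\nu(J)\|_4\le C\{(|J|/n)^{1/2}+(|J|/n^3)^{1/4}\},\qquad\|\Delta_a\|_4\le C(n\rho_a)^{-1/2}.
\end{equation}

\begin{lemma}\label{l5}
Under the assumptions of Theorem~\ref{t2}, fix $a$. Let $g$ be determined by $\bx$, with $|g|\le\omega_{ab}^2$ on $I_b$ for all $b$. Put
\[
L_Ng(x)=\int L(x,t)g(t)\mu_N(dt),\quad Z_a(g)=\int W_ag\,d\hmu-\int_{I_a}L_Ng\,d\nu,\quad W^0(t)=\int L(x,t)\nu(dx).
\]
Then $\|Z_a(g)\|_2\le C/n$. Moreover, $\E\int(W-W^0)^2d\hmu\le C\sum_a(n^2\rho_a)^{-1}$.
\end{lemma}

\begin{proof}
By \eqref{env} and \eqref{disc}, $|L_Ng|\le C(1+\Delta_a)$ on $I_a$. On an irregular cell, Lemma~\ref{l2} therefore gives $|Z_a(g)|\le C\rho_a\Delta_a^2$. This has $L^2$ norm at most $C/n$ by \eqref{disc4}.

On a regular cell, $Z_a(g)=\int_{I_a}\varphi\,d\nu$, where
\[
\varphi=e_1^\top\widehat G^{-1}\{Y+(G-\widehat G)G^{-1}P\},\qquad Y=\int K_{x,h}\,zg\,d\nu,\qquad P=\int K_{x,h}\,zg\,d\mu_N .
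\]
Here $|P|+|\cD P|\le C$, so Lemma~\ref{l1} gives $|\varphi|+|\cD\varphi|\le C\Xi$, with
\[
\Xi=|Y|+|\cD Y|+|\widehat G-G|+|\cD(\widehat G-G)| .
\]
At $t_a$ we need only $\varphi$, and we omit the derivatives from $\Xi(t_a)$. Each entry in $\Xi$ is the integral, against $\nu$ or $\hmu-\mu$, of a function bounded by $C\rho_a^{-1}e^{-c|u|}$. Hence $\|\Xi(x)\|_4\le C(n\rho_a)^{-1/2}$ by \eqref{four}. By \eqref{parts}, $|Z_a(g)|\le C\Lambda_a$, where
\[
\Lambda_a=\Xi(t_a)|\nu(I_a)|+\int_{I_a}\Xi(x)\frac{|\nu((t_{a-1},x])|}{x-t_{a-1}}\,dx .
\]
The Minkowski and Cauchy--Schwarz inequalities and \eqref{disc4} give $\|\Lambda_a\|_2\le C/n$. This proves the first claim.

Let $W_a^0(t)=\int_{I_a}L(x,t)\nu(dx)$ and $t\in I_b$. On a regular cell, the same argument applied to $\widehat L-L$ gives $|W_a-W_a^0|(t)\le C\rho_a^{-1}\Lambda_ae^{-c\omega_{ab}}$. On any cell, $|W_a|(t)+|W_a^0|(t)\le C\Delta_ae^{-c\omega_{ab}}$. By the Cauchy--Schwarz inequality as in Lemma~\ref{l2}, and by \eqref{disc},
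\[
\int(W-W^0)^2d\hmu\le C\sum_a(\Lambda_a^2/\rho_a+\rho_a\Delta_a^4).
\]
Taking expectations proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Put $g(x_k)=(n/N)(1/\pi_k-1)\sigma^2(x_k)$, which is bounded and determined by $\bx$. By \eqref{dec},
\begin{equation}\label{risk}
n\,\E\{(\yS-\yb)^2\mid\bx\}-\GJ=\E_p\Big\{n(\cB_1+\cB_2)^2+\frac n{N^2}\sum_{k\in s}w_k^2\sigma^2(x_k)-\frac2N\sum_{k\in s}w_kg(x_k)\Big\}.
\end{equation}
Jensen's inequality gives $r_N\ge d_h^{-4}+d_h/n\ge cn^{-4/5}$. In case (b), $s$ is independent of $\bx$, and
\begin{equation}\label{srs}
\sum_U\alpha_j=0,\qquad\frac1{N^2}\sum_U\alpha_j^2=\frac{1-n/N}n,\qquad\E\mu^+\{\chi=0\}\le C\sum_a\frac1{n^2\rho_a}=o\Big(\frac{d_h}n\Big).
\end{equation}
We treat the three terms of \eqref{risk} in turn.

\emph{Step 1: the bias term.} Lemma~\ref{l4}, with $q=1$ and $\theta_l\le C2^l/n$, gives $n\,\E\cB_2^2\le Cn^{-1}\log^4n=o(r_N)$.

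The fit reproduces affine functions, so \eqref{B1} also holds with $g_a(t)=m(t)-m(t_a)-m'(t_a)(t-t_a)$. On $I_b$ we have $|g_a|+|\cD g_a|\le C\rho_a^2\omega_{ab}^2$. Define $\widetilde b=L_Ng_a-g_a$ on $I_a$. Then
\[
\cB_1=\int\widetilde b\,d\nu+\sum_a\Big\{Z_a(g_a)+\int_{I_a}(1-\chi)g_a\,d\nu\Big\}.
\]
The last integral is $O(\rho_a^3\Delta_a^2)$. By Lemma~\ref{l5} and \eqref{disc4}, the sum has $L^2$ norm at most $C\sum_a\rho_a^2/n\le C/n$. The function $\widetilde b$ is determined by $\bx$, and $|\widetilde b|\le C\rho_a^2(1+\Delta_a)$ on $I_a$. Thus (D3) gives
\[
n\,\E\Big(\int\widetilde b\,d\nu\Big)^2\le C\,\E\int\widetilde b^{\,2}d\mu_N\le C\sum_a\rho_a^5\,\E(1+\Delta_a)^3\le C\int_0^1\rho^4 .
\]
On $I_a$ we have $\widetilde b-b_h=\int L(\cdot,t)g_a(t)(\mu_N-\mu)(dt)$, which is $O(\rho_a^2\Delta_a)$ by \eqref{parts}. In case (b), the same computation therefore gives $n\,\E\{\int(\widetilde b-b_h)d\nu\}^2=o(r_N)$. By \eqref{srs},
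\[
n\,\E(\cB_1+\cB_2)^2=(1-n/N)\Var b_h(X)+o(r_N).
\]

\emph{Step 2: the variance term.} Lemma~\ref{l4}(i) gives $\E_pR_j^2\le C+C\sum_ll^{-4}\le C$. Hence $\|N^{-1}\sum_{x_j\in I_a}R_j\|_2\le C\rho_a$. Only irregular cells contribute to $R$, and $I_a$ is irregular with probability at most $C(n\rho_a)^{-2}$. The Cauchy--Schwarz inequality gives $\E R\le Cd_h/n$. By \eqref{noise} and Lemmas~\ref{l1}, \ref{l2} and~\ref{l4}, the second term of \eqref{risk} has expectation $O(d_h/n)$.

In case (b), Lemma~\ref{l4}(i) gives $\E_pR_j^4\le C$. H\"older's inequality then yields $\E R\le C\sum_a\rho_a(n\rho_a)^{-3/2}=o(d_h/n)$. By \eqref{srs} and Lemma~\ref{l5}, the second term has expectation $\E\int(W^0)^2\sigma^2d\hmu+o(d_h/n)$.

Put $\overline L(t)=\int L(x,t)\mu(dx)$. By \eqref{geom} and \eqref{env}, $|\overline L|\le C$ and $|L(x,t)|\le C/\rho(t)$. Condition on $s$ and on $x_k=t$ for one $k\in s$. Then $W^0(t)=N^{-1}\sum_j\alpha_j\{L(x_j,t)-\overline L(t)\}$, the terms with $j\ne k$ are independent and centred, and $0\le\alpha_k/N\le1/n$. The conditional second moment of $W^0(t)$ is therefore
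\[
\frac{1-n/N}n\int L(x,t)^2\mu(dx)+O\Big\{\frac1n+\frac1{n^2\rho(t)^2}\Big\}.
\]
Integrating against $\sigma^2(t)\mu(dt)$ gives $(1-n/N)\E v_h(X)+o(d_h/n)$.

\emph{Step 3: the cross term.} Since $\sum_sw_k'=|F|$,
\[
\frac1N\sum_{k\in s}w_kg(x_k)=\int Wg\,d\hmu+O(\mu^+\{\chi=0\}).
\]
The function $L_Ng$ does not depend on the sample, so $\E_p\int Wg\,d\hmu=\sum_a\E_pZ_a(g)$. By Lemma~\ref{l5}, this has $L^1$ norm $O(d_h/n)$. Part (a) follows.

In case (b), $g=(1-n/N)\sigma^2$. By uniform continuity, $|g-g(t_a)|\le\varepsilon_N\omega_{ab}$ on $I_b$, where $\varepsilon_N\to0$. Since $\int W_a\,d\hmu=\int_{I_a}\chi\,d\nu$ and $\E_p\nu(I_a)=0$,
\[
\E\int Wg\,d\hmu=\sum_a\Big[\E Z_a\{g-g(t_a)\}-g(t_a)\,\E\int_{I_a}(1-\chi)\,d\nu\Big].
\]
This is $o(d_h/n)$ by Lemma~\ref{l5} and \eqref{srs}. As $\E\,\GJ=(1-n/N)\E\sigma^2(X)$, part (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
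Fix $M$. By Lemma~\ref{l4}(i), with probability tending to one no block of level at most $M$ is deficient. This event depends only on $(\bx,s)$. If the expectation in \eqref{master} is restricted to it, the terms with $l\le M$ disappear. Letting $N\to\infty$ and then $M\to\infty$ gives $\sqrt n(\yS-\yb^\circ)\to0$ in probability.

Given $(\bx,s)$, the variance of $\yb^\circ-\yb$ is $V_s=N^{-2}\sum_U\alpha_j^2\sigma^2(x_j)$. The Cauchy--Schwarz inequality over $s$ gives $nV_s\ge c\{\hmu([0,1])-n/N\}^2$, and $\hmu([0,1])\to1$ in probability. Also $n^2N^{-4}\sum_U\alpha_j^4\le C/n$. Lyapunov's theorem, applied conditionally, shows that $(\yb^\circ-\yb)/V_s^{1/2}$ is asymptotically standard normal.

It remains to show that $n(\widehat V-V_s)\to0$ in probability. At a stable $x_j\in I_a$, relations \eqref{stab} and \eqref{osc} bound the conditional bias of $\widehat m_j$ by $C\overline V_a$ and its conditional variance by $C/(n\rho_a)$. At an unstable sampled point, $\widehat m_j-m(x_j)=\epsilon_j$. Since $\E\hmu(I_a)\le C\rho_a$,
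\[
\E\sum_{j\in s}\frac{\{\widehat m_j-m(x_j)\}^2}{N\pi_j}\le C\Big\{\overline\rho\,V_q(m)^2+\frac{d_h}n\Big\}\to0 .
\]
We may thus replace the residuals in $n\widehat V$ by the $\epsilon_j$. Replacing $\epsilon_j^2$ by $\sigma^2(x_j)$ then makes a centred error of variance $O(1/n)$. Because $\alpha_j^2=\ind_j(1-\pi_j)/\pi_j^2-\alpha_j$, the result equals $nV_s+(n/N)\int\sigma^2d\nu$. The last integral tends to zero in probability, by uniform approximation of $\sigma^2$ with step functions.
\end{proof}

\begin{lemma}\label{l6}
\textnormal{(i)} The Gaussian, Epanechnikov and gamma kernels satisfy \textnormal{(C2)} for small $h$. \textnormal{(ii)} Conditions \textnormal{(D1)--(D3)} hold under \textnormal{SRSWOR}, and under the conditions of SD recalled in Remark~\ref{r2}.
\end{lemma}

\begin{proof}
(i) For the first two kernels, $\rho$ is constant and the claim is immediate. For the gamma kernel, put $a=x/h$ and $b=t/h$, so that
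\[
K_{x,h}(t)=\frac{b^ae^{-b}}{h\,\Gamma(a+1)},\qquad\rho(x)=h\sqrt{a+1},\qquad u=\frac{b-a}{\sqrt{a+1}} .
\]
We have $|\rho'|\le1/2$, and $\int_0^1K_{x,h}\ge\int_0^1K_{1,h}\to1/2$. Stirling's formula gives $K_{x,h}(t)\le Ce^{-\Phi}/\rho(x)$, where
\[
\Phi=b-a-a\log(b/a)\ge(\sqrt b-\sqrt a)^2\ge(|u|-1)/2 .
\]
The logarithmic derivatives are $\partial_t\log K=(a-b)/t$ and $\partial_x\log K=\{\log b-\psi(a+1)\}/h$. The digamma function satisfies $|\psi(a+1)-\log(a+1)|\le1/(a+1)$ and $|\psi(a+1)-\log a|\le1/a$.

If $b\ge(a+1)/2$, then
\[
\rho(x)\le\sqrt2\,\rho(t),\qquad\rho(x)|\partial_t\log K|\le2|u|,\qquad\rho(x)|\partial_x\log K|\le2|u|+3 .
\]
Otherwise $|a-b|\le a+1\le4+16u^2$, and
\[
\rho(x)\le\sqrt{a+1}\,\rho(t),\qquad t|\partial_t\log K|=|a-b|,\qquad x|\partial_x\log K|\le\Phi+|a-b|+1 .
\]
In both cases (C2) follows, because $(1+u^2+\Phi)e^{-\Phi}\le Ce^{-|u|/5}$.

(ii) For SRSWOR, convex moments of the sample sum are bounded by those under sampling with replacement (Hoeffding 1963, Theorem~4). This gives (D3).

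Under the conditions of SD, $n\asymp N$ and the $\alpha_j$ are bounded. Since $\alpha_i^3$ is an affine function of $\alpha_i$ with bounded coefficients, $\E_p(\alpha_i^3\alpha_j)=O(1/n)$ for $i\ne j$. Expand the two moments in (D3), and use \eqref{classical} together with $(\sum|a_j|)^2\le N\sum a_j^2$ and $\sum|a_i|^3\sum|a_j|\le N\sum a_j^4$. This gives (D3).

In both cases (D1) follows. For a fixed $J$, we have $N_J\ge cN$ outside an event of exponentially small probability. The fourth-moment bound then shows that $J$ is missed with probability $O(n^{-2})$, which gives (D2).
\end{proof}

\end{document}
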